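# The Kesten–Stigum threshold is a worst-case complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community recovery on *quasirandom* inputs. These are arbitrary graphs whose partitions into boundedly many parts have the same edge counts, with the same exponential multiplicities, as those of a sample from the stochastic block model. The class includes adversarially corrupted samples. We ask: *can its computational threshold be located using only a worst-case complexity assumption?*

We show that it can. Take any block model with a constant number of communities and common expected degree $\exp(\log^{0.9}n)\le d=o(n)$. Assuming the randomized Exponential Time Hypothesis, weak recovery on quasirandom inputs is possible in polynomial time if and only if the model is strictly above the Kesten–Stigum threshold. This includes a range of parameters in which exponential time suffices for recovery.

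The hardness proof has three ingredients.

1. A PCP-free encoding of quadratic equations as a real subspace. A unique solution gives a peaked vector, and every vector orthogonal to it is flat.
2. An isometric embedding that turns the peaked vector into a community assignment and the flat vectors into conditional expectations of Gaussians.
3. A proof that planting such vectors at or below the threshold leaves every partition function essentially unchanged.

## 1 Introduction

The stochastic block model (SBM) is the standard example of an inference problem believed to have a sharp computational phase transition.

**Definition 1.1 (Informal).** Each of $n$ vertices receives a label $x_u\in[k]$ drawn from $\pi$. Each pair $uv$ then becomes an edge independently with probability $\mathrm M_{x_ux_v}\cdot d/n$, where $\mathrm M\pi=\mathbf 1$. *Weak recovery* is the task of finding a labeling correlated with $x$, given the graph.

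**Computational thresholds.** Let $\lambda_2$ be the nontrivial eigenvalue of $\mathrm M\,\mathrm{diag}(\pi)$ of largest modulus. Decelle, Krzakala, Moore & Zdeborová [DKMZ11] predicted that efficient recovery begins at the *Kesten–Stigum (KS) threshold* $d\lambda_2^2=1$. The algorithmic half of this prediction is a theorem [Mas14, MNS18, BLM15, AS18]. The evidence we know for the other half either concerns restricted families of algorithms or assumes another average-case conjecture.

**Robust algorithms.** Above the threshold, the input need not be a true sample. Ding, d'Orsi, Nasser & Steurer [DdNS22] showed for two communities that recovery survives adversarial edge edits. Mohanty, Raghavendra & Wu [MRW24] proved this for general block models, as part of a search for algorithms that use the model without overfitting to it.

The analysis in [MRW24] first extracts a few stable properties of the sample, and then works for every input that has them. So it solves a worst-case promise problem. Such problems can be proved hard by ordinary reductions, which suggests looking for a promise under which the KS threshold is provably the boundary of polynomial time.

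**From random to quasirandom.** The promise should not refer to eigenvalues, since that would build in the answer. We use the notion of resemblance from the theory of sparse graph limits.

**Definition 1.2 (Informal).** A labeled graph $(G,x)$ is *$r$-quasirandom* if every spin system with at most $r$ states and interaction strength at most $r$ has the same free energy on $(G,x)$ as on a typical sample, up to $1/r$. The spin system may depend on $x$. Edge counts are measured at the scale $n\sqrt d$, on which both signal and noise are visible. See Definition 3.1.

For example, a quasirandom graph has essentially the same minimum bisection, maximum cut and Potts free energies as a sample. A sample remains quasirandom after $\Omega_r(n\sqrt d)$ arbitrary edits (Proposition A.1).

**Theorem 1.3 (Informal statement of main theorem).** *Fix a block model with $\exp(\log^{0.9}n)\le d=o(n)$.*

1. *If $d\lambda_2^2>1$, then for all large $r$ a polynomial-time algorithm achieves weak recovery on every $r$-quasirandom input.*
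2. *If $d\lambda_2^2\le1$ and the randomized Exponential Time Hypothesis (ETH) holds, then there is no such algorithm for any $r$. Nor can a polynomial-time algorithm distinguish quasirandom block models from quasirandom Erdős–Rényi graphs.*

The formal statements are Theorems 8.1 and 4.1. The second part is the main contribution.

The obstruction is computational. For $k\ge11$ symmetric communities and $\frac{4\log k}{k-1}<d\lambda_2^2\le1$, an exponential-time algorithm succeeds on every $r$-quasirandom input once $r$ is large (Proposition A.2). So, under ETH, a polynomial-time algorithm that beats the KS threshold must use some property of the sample that no bounded spin system can see.

**Remark 1.4 (Scope).** We do not prove the average-case conjecture of [DKMZ11], or hardness against edge edits alone. Our adversary may substitute any quasirandom graph. Our reduction allows $d=n^{o(1)}$, but it does not reach the constant degrees studied in [MRW24].

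### 1.1 Related work

**Robust recovery.** Montanari & Sen [MS16] reached the two-community threshold at large degree with a semidefinite program, and our algorithm is a variant of theirs. Node corruptions are treated in [DdHS23]. Hopkins, Hua, Mohanty, Rajaraman & Steurer [HHM+26] recently obtained optimal accuracy for two communities under edge edits.

**Evidence for hardness.** Lower bounds at the KS threshold are known for low-degree polynomials [HS17, BBK+21, CMSW25] and for the Local Statistics hierarchy [BMR21]. Ding, Hua, Slot & Steurer [DHSS25] and Li [Li26] derive hardness of recovery from versions of the low-degree conjecture. Reductions from planted clique, such as [HWX15], do not resolve constant factors. The closest analogue of Theorem 1.3 is the worst-case transition for approximate counting at the tree uniqueness threshold [Wei06, Sly10].

**Origins of the techniques.** Our quasirandomness adapts the partition metric [BR11] and large-deviation convergence [BCG17] to growing degree. Hiding a structured vector inside a Gaussian-looking eigenspace is the *spectral planting* idea of [BKW20, BBK+21], where the hardness assumption is average-case.

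Subspaces that separate dictators from Gaussians appear in [GRSW16, BRS17]. Hardness of finding peaked vectors in a subspace is studied in [HM13, BBH+12, Bha26]. We need more than a gap in an optimization problem, because we must control every other vector in the subspace even when a solution exists.

### 1.2 Organization

Section 2 outlines the proof and Section 3 collects preliminaries. Section 4 gives the reduction and deduces hardness from the results of Sections 5, 6 and 7. Section 8 gives the algorithm above the threshold. Appendix A discusses the definition of quasirandomness.

## 2 Technical overview

At large degree, the normalized adjacency matrix behaves like $W+\theta yy^\top$. Here $W$ is a Gaussian matrix, $y$ is a unit community vector, and $\theta^2=d\lambda_2^2$. For this overview, assume there is only one such vector.

The reduction does not know $y$. It knows a large subspace $U$ containing $y$, and it produces a graph that behaves like $W+\theta P_U$, where $P_U$ is the projector onto $U$. We must arrange that the extra directions cannot be seen by any spin system.

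### 2.1 Quiet directions

A uniformly random spike of strength at most $1$ does not change the free energy. This is the only place where the threshold enters the hardness proof.

A partition into boundedly many parts interacts with only boundedly many directions of $U$. It therefore suffices that every bounded orthonormal family in $U\cap y^\perp$ has entries that look like Gaussians, or conditional expectations of Gaussians, independent of the labels.

### 2.2 A rigid subspace

We encode a solution of a quadratic system as a linear map $X$ on $\mathbb F_q^h$ whose graph $L$ lies in a known set $Z$. The map has $h^2$ entries, so $h$ can be sublinear in the size of the system.

The indicator $\mathbf 1_L$ is supported on $Z$, and its Fourier transform is supported on a quadric. Both conditions are linear over the reals. We show that a vector satisfying them can have large peaks only on a set with many additive quadruples. Such a set is close to the graph of a linear map, which must encode a solution. When the solution is unique, all the peaks come from $\mathbf 1_L$.

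### 2.3 From peaks to communities

A vertex of the final graph carries a set of points, called a *cloud*, and a random coloring of those points. Every cloud meets $L$ exactly once, and the color of that point is the vertex's community.

For a flat vector, a randomly colored sum over a cloud is nearly Gaussian. Its variance might still be too large on some clouds, and a spin system could detect this. We prevent it by letting each cloud sample from a number of locations chosen at a random scale. Any fixed vector has little mass near most scales.

## 3 Preliminaries

**Block model notation.** Fix a positive rational distribution $\pi$ on $[k]$ and a symmetric rational matrix $S$ with $S\pi=0$. We take $\mathrm M=\mathbf 1\mathbf 1^\top+S/\sqrt d$. The integer $d=d(n)$ is computable in time $\mathrm{poly}(n)$ and satisfies $d\to\infty$ and $d=o(n)$.

For a symmetric $n\times n$ matrix $K$, let $\mathcal G(K)$ be the random graph with independent edges of probability $\frac dn(1+K_{uv}/\sqrt d)$. Put $S[x]=(S_{x_ux_v})_{u,v}$. A *sample* is a pair $x\sim\pi^n$, $G\sim\mathcal G(S[x])$. The Erdős–Rényi model is the case $k=1$, $S=0$.

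Write
$$S_{cc'}=\sum_{j=1}^{k-1}\theta_j\varphi_j(c)\varphi_j(c'),$$
where the $\varphi_j$ have mean zero and are orthonormal in $L^2(\pi)$. Let $\theta=\max_j|\theta_j|$, so that $\theta^2=d\lambda_2^2$. The *advantage* of a labeling $\hat x\in[k]^n$ is
$$\mathrm{adv}(\hat x,x)=\frac1n\max_{c,i}\Big|\,|\{u:x_u=c,\ \hat x_u=i\}|-\pi_c\,|\{u:\hat x_u=i\}|\,\Big|.$$

**Quasirandomness.** We identify a graph $G$ with the matrix $Y_G=\big(A_G-\frac dn(\mathbf 1\mathbf 1^\top-I)\big)/\sqrt d$. A labeling $x$ and a coloring $\sigma$ divide $[n]$ into *cells* $\alpha=(c,i)$, with indicator vectors $\mathbf 1_\alpha$. For a symmetric matrix $Y$, set
$$\mathrm{stat}(Y,x,\sigma)=\Big(\big(\tfrac1n\mathbf 1^\top\mathbf 1_\alpha\big)_\alpha,\ \big(\tfrac1n\mathbf 1_\alpha^\top Y\mathbf 1_\beta\big)_{\alpha,\beta}\Big).$$

**Definition 3.1.** An *$r$-test* consists of a number of colors $r'\le r$ and a real function $\Phi$ that is $r$-Lipschitz in the $\ell_1$ norm. Its free energy is
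$$F_\Phi(Y,x)=\frac1n\log\sum_{\sigma\in[r']^n}\exp\big(n\,\Phi(\mathrm{stat}(Y,x,\sigma))\big).$$
Two pairs are *$r$-close* if their free energies differ by at most $1/r$ for every $r$-test. A pair $(G,x)$ is *$r$-quasirandom* if it is $r$-close to a fresh sample with probability at least $1/2$.

**Fact 3.2.** *If two pairs are $r$-close, then each coloring of one with at most $r$ colors is matched by a coloring of the other whose statistics are within $(1+\log r)/r$ in $\ell_1$.*

*Proof.* Let $\Phi$ be $-r$ times the distance to the given statistics. The first free energy is nonnegative. The second is at most $\log r-r\Delta$, where $\Delta$ is the smallest distance achieved in the second pair. ∎

**The Gaussian model.** Let $W$ be a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. We write $\|\cdot\|$ for the operator norm of a matrix. Every $r$-test satisfies
$$|F_\Phi(Y,x)-F_\Phi(Y',x)|\le k^2r^3\|Y-Y'\|.\tag{1}$$
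By Gaussian concentration, $F_\Phi(W+B,x)$ is therefore subgaussian with variance proxy $O(1/n)$, uniformly in the matrix $B$. Both statements remain true if $\sigma$ is restricted to a fixed nonempty set.

Fix a labeling $x^*$ with community sizes $\pi_cn+o(n)$. Define
$$Y^*=W+S[x^*]/n,\qquad F^*_\Phi=\mathbb E F_\Phi(Y^*,x^*).$$
Changing $o(n)$ labels moves each $\mathbf 1_\alpha$ by $o(\sqrt n)$ and moves $S[x^*]/n$ by $o(1)$. Together with permutation invariance, this shows that the choice of $x^*$ affects $F_\Phi^*$ only by $o(1)$.

The next lemma is a standard Lindeberg comparison; compare [DMS17, MS16].

**Lemma 3.3.** *Let $x$ and $K$ be deterministic, with $\max|K_{uv}|=o(\sqrt d)$, and let $G\sim\mathcal G(K)$. For each fixed test, $F_\Phi(Y_G,x)-\mathbb EF_\Phi(W+K/n,x)\to0$ in probability.*

*Proof.* Mollifying $\Phi$ changes it uniformly by an arbitrarily small amount. So assume that its derivatives of orders one to three are bounded. Then the first three derivatives of $nF_\Phi$ in any one entry $Y_{uv}=Y_{vu}$ are $O(1)$.

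Off the diagonal, the entries of $Y_G$ and $W+K/n$ have equal means. Their variances differ by $o(1/n)$, and their third absolute central moments are $o(1/n)$, uniformly. Replacing the entries one at a time changes $\mathbb E\,nF_\Phi$ by $o(n)$ in total. The diagonal contributes $o(1)$ to $\mathbb EF_\Phi$, by (1). Finally, the Efron–Stein inequality gives $\mathrm{Var}\,F_\Phi(Y_G,x)=O(1/n)$. ∎

**Corollary 3.4.** *Fix $r$. The following hold with probability $1-o(1)$.*

1. *A sample is $r$-close to an independent sample, and to $(Y^*,x^*)$.*
2. *In Lemma 3.3, suppose also that $\|K\|=O(n)$ and that $|\mathbb EF_\Phi(W+K/n,x)-F_\Phi^*|\le\frac1{2r}+o(1)$ for every $r$-test. Then $(G,x)$ is $r$-quasirandom.*

*Proof.* Apply Lemma 3.3, conditioning on the labels in the case of a sample. For each fixed test, the free energies being compared differ by at most $\frac1{2r}+o(1)$ with high probability.

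The test $\Phi=\|\cdot\|_1$ shows that, with high probability, all statistics lie in a fixed ball. On that ball, the $r$-tests modulo additive constants have a finite $\frac1{8r}$-net. Take a union bound over the net. ∎

**The Exponential Time Hypothesis.** By sparsification [IPZ01], randomized ETH says that 3SAT with at most $m$ variables and clauses has no bounded-error algorithm running in time $2^{o(m)}$. A *system of size $m$* consists of at most $m$ equations of degree at most two in at most $m$ unknowns.

**Fact 3.5.** *Assume randomized ETH and fix a prime $q$. No randomized $2^{o(m)}$-time algorithm distinguishes systems of size $m$ over $\mathbb F_q$ with exactly one solution from those with none.*

*Proof.* Encode a formula using the equations $z^2=z$ and one auxiliary product for each clause. As in [VV86], append $j$ random affine equations. Solutions survive pairwise independently.

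If the formula is satisfiable, some $j\le m+1$ makes the expected number $\mu$ of survivors lie in $(\frac1{2q},\frac12]$. Exactly one then survives with probability at least $\mu(1-\mu)\ge\frac1{4q}$. Try each $j$ a large constant number of times, after amplifying the distinguisher. ∎

## 4 The reduction

The reduction uses a large integer $R$ and a prime $q\ge R^{2R}$. Both are constants, chosen in Section 4.1. Write $\mathbb F=\mathbb F_q$.

We regard $\xi=(v,s)\in\mathbb F^h\times\mathbb F^h$ as a *query* $v$ with an *answer* $s$, and put $Q(\xi)=v\cdot s$. For real functions on $\mathbb F^{2h}$, define
$$\langle a,a'\rangle=q^{-h}\sum_\xi a(\xi)a'(\xi),\qquad \mathrm{peak}(a)=\mathbb E_v\max_s a(v,s)^2,$$
$$(\Gamma a)(\xi)=\frac{a(\xi)}q+q^{-h}\sum_{\xi'}\Big(\mathbf 1[Q(\xi-\xi')=0]-\frac1q\Big)a(\xi').$$

---

**Reduction.** The input is a system of size $m$ over $\mathbb F$. The output is a graph.

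**Phase 1: Building a subspace.** Compute the set $Z\subseteq\mathbb F^{2h}$ of Lemma 5.1, where $h=O(m^{6/7})$. Define
$$V=\{a:\ \mathrm{supp}(a)\subseteq Z,\ \ \Gamma a=a,\ \ a(t\xi)=a(\xi)\text{ for all }\xi\text{ and all }t\ne0\}.$$
Let $P_V$ be the orthogonal projector onto $V$.

**Phase 2: Forming colored clouds.** A *type* $\omega$ records the following random choices.

1. A uniform scale $\ell\in\{0,\dots,R-1\}$. Put $D=R^{2\ell+1}$.
2. Independent uniform vectors $v_0,v_*\in\mathbb F^h$ and a uniform function $\kappa:\mathbb F\to[D]$. These define the cloud
$$\mathcal C=\{(v_0+\kappa(v_*\cdot s)\,v_*,\ s):s\in\mathbb F^h\}.$$
3. An independent coloring $\chi:\mathbb F^{2h}\to[k]$ whose values have law $\pi$ and are $R$-wise independent.

Obtain $\kappa$ by reducing a uniform function into $[R^{2R}]$ modulo $D$. Obtain $\chi$ from polynomial hash families, one for each prime factor (with multiplicity) of a common denominator of $\pi$. Then $\omega$ is uniform on a set $\Omega$ of size $N=2^{O(h)}$.

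For a function $\varphi$ on $[k]$ of mean zero under $\pi$, define a map into $L^2(\Omega)$ by
$$(J_\varphi a)(\omega)=\sum_{\xi\in\mathcal C}a(\xi)\,\varphi(\chi(\xi)).$$
Write $J_j=J_{\varphi_j}$ and let $\mathcal K=\sum_j\theta_jJ_jP_VJ_j^*$.

**Phase 3: Sampling the graph.** Let $n=N\lceil2^{m^{0.96}}\rceil$. Give each vertex $u$ a type $\omega_u$, using every type equally often. Set $K_{uv}=\mathcal K(\omega_u,\omega_v)$, where the kernel is taken with respect to the uniform probability measure on $\Omega$. Output $G\sim\mathcal G(K)$.

---

The kernel depends on the $\theta_j$ and $\varphi_j$ only through $S$, so it is rational. The reduction runs in time $\mathrm{poly}(n)=2^{o(m)}$, with negligible error from rounding the edge probabilities.

### 4.1 Analysis of the reduction

**Theorem 4.1.** *Assume randomized ETH, $\theta\le1$, and $\exp(\log^{0.9}n)\le d=o(n)$. Fix any $r\ge1$ and $\rho>0$. No randomized polynomial-time algorithm does either of the following with probability $2/3$ for all large $n$.*

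1. *Given $G$ from an arbitrary $r$-quasirandom pair $(G,x)$, output $\hat x$ with $\mathrm{adv}(\hat x,x)\ge\rho$.*
2. *Distinguish such graphs from graphs that are $r$-quasirandom for the Erdős–Rényi model.*

*Proof.* Put $\delta=1/(6k^2r^3)$. Choose $R$ so that Lemma 6.3 holds with this $\delta$ for all $b\le k^2r$. Put $\eta=\min(R^{-2R-1},\rho^2/2)$. Choose a prime $q\ge R^{2R}$ large enough for Theorem 5.3.

By Lemma 6.1, $\|\mathcal K\|\le1$. Hence $\|K\|\le n$ and $\max|K_{uv}|\le N$. Since $\log N=O(m^{6/7})$ and $\log d=\Omega(m^{0.864})$, we have $N=o(\sqrt d)$. Theorem 7.2 and Corollary 3.4 now give the following with probability $1-o(1)$.

- If the system has no solution, $G$ is $r$-quasirandom for the Erdős–Rényi model.
- If it has exactly one, $(G,x)$ is $r$-quasirandom for the block model, where $x_u=x(\omega_u)$ is the label from Lemma 6.1.

With Fact 3.5, this proves the second claim.

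For the first claim, run the recovery algorithm on $G$. Let $f_i(\omega)$ be the fraction of vertices of type $\omega$ that it labels $i$. For each $c,i\in[k]$, compute
$$a_{c,i}=P_VJ_\varphi^*f_i,\qquad\text{where }\varphi=\mathbf 1[\,\cdot=c\,]-\pi_c.$$
Accept if some $a_{c,i}$ has peak larger than $\eta$.

These vectors lie in $V$ and have norm at most $1$. If the system has no solution, Theorem 5.3 shows that we never accept.

Suppose the system has one solution, with graph $L$, and the algorithm succeeds. Since $J_\varphi\mathbf 1_L=\varphi(x)$, some $a=a_{c,i}$ has $|\langle a,\mathbf 1_L\rangle|\ge\rho$. The set $L$ has one point above each query, so $\mathrm{peak}(a)\ge\langle a,\mathbf 1_L\rangle^2\ge\rho^2>\eta$. Thus we accept with probability at least $2/3-o(1)$, contradicting Fact 3.5. ∎

## 5 Rigidity of the subspace

### 5.1 Solutions as linear maps

**Lemma 5.1.** *Let $q\ge5$. From a system of size $m$ one can compute, in polynomial time, polynomials of degree at most three on $\mathbb F^{2h}$, with $h=O(m^{6/7})$, whose common zero set $Z$ has the following properties.*

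1. *$Q$ vanishes on $Z$.*
2. *The solutions of the system are in bijection with the linear maps $X:\mathbb F^h\to\mathbb F^h$ whose graph $\{(v,Xv)\}$ lies in $Z$.*

*Proof.* We start with a gadget that stores a matrix of a prescribed shape. Its query consists of vectors $u_1,u_2$ indexed by rows and $w_1,w_2$ indexed by columns. Its answer consists of $z_1,z_2$ indexed by rows and $y_1,y_2$ indexed by columns. We impose
$$y_\mu\cdot w_\nu+u_\mu\cdot z_\nu=0\qquad(\mu,\nu\in\{1,2\}).\tag{2}$$
Summing the two equations with $\mu=\nu$ shows that the gadget contributes zero to $Q$.

Suppose the answers are linear functions of the entire query, including the queries of other gadgets, and that (2) holds identically. Setting $u_\mu=0$ gives $y_\mu\cdot w_1=y_\mu\cdot w_2=0$. The first identity forces this restriction of $y_\mu$ to depend only on $w_1$. The second forces it to depend only on $w_2$. So the restriction vanishes, and $y_\mu$ depends only on $u_\mu$. Likewise, $z_\nu$ depends only on $w_\nu$. Hence (2) holds exactly when there is a single matrix $A$ with
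$$y_\mu=A^\top u_\mu,\qquad z_\nu=-Aw_\nu.$$

Let $p=\lceil m^{1/7}\rceil\ge2$. Add unknowns constrained to be zero, and trivial equations, until there are $p^7$ unknowns and $p^8$ equations. Arrange the unknowns in a $p\times p^6$ matrix $A$, and let $\tilde A_i$ be the rows of $[A\mid I_p]$. Index the equations by $(e,e')\in[p^2]\times[p^6]$. Since $[A\mid I_p]$ has an entry equal to $1$, each equation can be written as
$$\sum_{i,j\in[p]}\tilde A_i^\top M_{e,e',i,j}\,\tilde A_j=0$$
for known matrices $M_{e,e',i,j}$.

Use one gadget for $A$. Use a second gadget, with primed variables, for a $p^6\times p^6$ matrix $A'$. Its rows are indexed by $e'$ and its columns by $(e,i,j,i',j')\in[p^2]\times[p]^4$. Add the constraints
$$\sum_{i',j'}u_1[i']\,u_2[j']\,y_1'[e,i,j,i',j']=\sum_{e'}u_1'[e']\,(y_1,u_1)^\top M_{e,e',i,j}\,(y_2,u_2)\quad\text{for all }e,i,j,\tag{3}$$
$$\sum_{i,j}y_1'[e,i,j,i,j]=0\quad\text{for all }e.\tag{4}$$

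Comparing coefficients of $u_1[i']\,u_2[j']\,u'_1[e']$ shows that (3) holds identically if and only if
$$A'[e';\,e,i,j,i',j']=\tilde A_{i'}^\top M_{e,e',i,j}\,\tilde A_{j'}.$$
Thus $A$ determines $A'$. Given this, (4) holds identically if and only if $A$ solves the system. The total query length is $h\le8p^6$. ∎

### 5.2 Cones with many additive quadruples

A *cone* is a set of nonzero vectors closed under multiplication by nonzero scalars. We use three standard facts about finite subsets of abelian groups [TV06]. In this subsection, $jA$ is a $j$-fold sumset and $t\cdot A$ is a dilate.

- *Balog–Szemerédi–Gowers.* If $\xi_1+\xi_2=\xi_3+\xi_4$ has at least $\gamma|\mathcal A|^3$ solutions in $\mathcal A$, then some $A\subseteq\mathcal A$ has $|A|\ge|\mathcal A|/B$ and $|A-A|\le B|A|$, where $B=B(\gamma)$.
- *Plünnecke–Ruzsa.* If $|A-A|\le B|A|$, then $|iA-jA|\le B^{i+j}|A|$.
- *Ruzsa covering.* If $|A_1-A_2|\le B|A_2|$, then at most $B$ translates of $A_2-A_2$ cover $A_1$.

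It is essential that the constant in the next lemma does not depend on $q$.

**Lemma 5.2.** *For each $\gamma>0$ there is $C$ such that the following holds for all sufficiently large primes $q$, in every dimension. If a nonempty cone $\mathcal A$ has at least $\gamma|\mathcal A|^3$ additive quadruples, then some subspace $H$ satisfies $|H|\le C|\mathcal A|$ and $|H\cap\mathcal A|\ge|\mathcal A|/C$.*

*Proof.* Take $A$ and $B$ from the first fact. The cone is a union of $|\mathcal A|/(q-1)$ punctured lines $\Lambda$. By Cauchy–Schwarz,
$$\sum_{t\ne0}|A\cap t\cdot A|=\sum_{\Lambda}|A\cap\Lambda|^2\ge(q-1)|A|/B.$$
So the set $\mathcal T$ of $t\neq0$ with $|A\cap t\cdot A|\ge|A|/(2B)$ has size at least $(q-1)/(2B)$. For $t\in\mathcal T$, apply Ruzsa covering to $t\cdot A$ and $A\cap t\cdot A$. It shows that at most $2B^2$ translates of $A-A$ cover $t\cdot A$.

Call a line *rich* if it contains at least $(q-1)/(2B)$ points of $A$. At least a $1/(2B)$ fraction of the lines of $\mathcal A$ are rich. Identify a rich line with $\mathbb F$, and let $T$ be its intersection with $A$. With Fourier coefficients normalized so that $\hat T(0)=|T|/q$, we have $T+T+t\cdot T=\mathbb F$ whenever
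$$\sum_{z\ne0}|\hat T(z)|^2\,|\hat T(tz)|<(|T|/q)^3.$$
By Parseval and Cauchy–Schwarz, the left side averages to at most $|\mathcal T|^{-1/2}$ over $t\in\mathcal T$. The right side is at least $(4B)^{-3}$. For large $q$, the inequality therefore holds for at least half of $\mathcal T$.

Consequently, for some $t\in\mathcal T$, at least half of the rich lines lie entirely in $A+A+t\cdot A$. Let $E$ be the union of these lines, including $0$. Then $|E\cap\mathcal A|\ge|\mathcal A|/(4B)$, and
$$|5E|\le(2B^2)^5\,|15A-5A|\le32B^{30}|\mathcal A|.$$
For large $q$ this is less than $q|E|$.

Let $y\in4E$. The $q$ translates $E+cy$, for $c\in\mathbb F$, all lie in $5E$, so two of them meet. Since $E$ is closed under scalar multiplication, this gives $y\in E-E=2E$. Hence $H=2E$ is a subspace, and $E\subseteq H\subseteq5E$. ∎

### 5.3 All peaks come from solutions

If the system has one solution, let $L$ be the corresponding graph and let $V'=V\cap\mathbf 1_L^\perp$. If it has none, set $L=\emptyset$ and $V'=V$.

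**Theorem 5.3.** *For each $\eta>0$ and all sufficiently large primes $q$, the following holds for every system with at most one solution. We have $\mathbf 1_L\in V$, and every $a\in V'$ satisfies $\mathrm{peak}(a)\le\eta\|a\|^2$.*

*Proof.* Write $[\xi,\xi']=v\cdot s'+v'\cdot s$ and $\mathrm e(t)=e^{2\pi it/q}$. For $t\ne0$, summing first over the answer coordinates gives
$$\sum_\xi\mathrm e\big(tQ(\xi)+[\xi,\zeta]\big)=q^h\,\mathrm e(-Q(\zeta)/t).$$
Averaging over all $t\in\mathbb F$ yields
$$q^{-2h}\sum_{Q(\xi)=0}\mathrm e([\xi,\zeta])=\frac{\mathbf 1[\zeta=0]}q+q^{-h}\Big(\mathbf 1[Q(\zeta)=0]-\frac1q\Big).$$
So $\Gamma$ multiplies the Fourier transform by $\mathbf 1[Q=0]$. In particular, it is an orthogonal projector.

A nonempty $L$ has dimension $h$, and $Q$ vanishes on it. Hence $L$ is its own orthogonal complement under $[\cdot,\cdot]$. The Fourier transform of $\mathbf 1_L$ is therefore supported on $L$, and $\mathbf 1_L\in V$.

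**Mass on a set.** For $\mathcal A\subseteq Z$, let $\mathrm{orth}(\mathcal A)$ be $q^{-2h}$ times the number of pairs in $\mathcal A^2$ with $[\xi,\xi']=0$. On $Z$ we have $Q(\xi-\xi')=-[\xi,\xi']$. For $a_0=a\mathbf 1_{\mathcal A}$, the formula for $\Gamma$ and Cauchy–Schwarz give
$$\|\Gamma a_0\|^2=\langle a_0,\Gamma a_0\rangle\le\big(1/q+\sqrt{\mathrm{orth}(\mathcal A)}\big)\|a_0\|^2.$$
Since $\|a_0\|^2=\langle a_0,a\rangle=\langle\Gamma a_0,a\rangle$, we conclude that
$$\|a\mathbf 1_{\mathcal A}\|^2\le\big(1/q+\sqrt{\mathrm{orth}(\mathcal A)}\big)\|a\|^2.\tag{5}$$
When $\mathcal A=L$, all pairs are orthogonal and $a_0$ sums to zero. Then $\langle a_0,\Gamma a_0\rangle=\|a_0\|^2/q$, and the same argument gives
$$\|a\mathbf 1_L\|^2\le\|a\|^2/q.\tag{6}$$

**The set of peaks.** For each $v\ne0$, choose an answer $s(v)$ maximizing $a(v,s)^2$. By scale invariance we can arrange $s(tv)=ts(v)$. Let $\mathcal A$ consist of those points $(v,s(v))$ that lie in $\mathrm{supp}(a)\setminus L$. This is a cone in $Z$ with at most one point above each query.

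Apply (5) to $\mathcal A$ and to a single maximizer above $v=0$, and add (6). This gives
$$\mathrm{peak}(a)\le\big(4/q+\sqrt{\mathrm{orth}(\mathcal A)}\big)\|a\|^2.$$
It remains to rule out $\mathrm{orth}(\mathcal A)\ge\gamma$, where $\gamma=\eta^2/4$.

Suppose this inequality holds. Let $\hat{\mathcal A}(\xi)=\sum_{\xi'\in\mathcal A}\mathrm e([\xi,\xi'])$. Because $\mathcal A$ is a cone,
$$\sum_{\xi\in\mathcal A}\hat{\mathcal A}(\xi)\ge\Big(\gamma-\frac1{q-1}\Big)q^{2h}\ge\frac\gamma2\,q^{2h}.$$
By Hölder's inequality and $|\mathcal A|\le q^h$, the number of additive quadruples in $\mathcal A$ is
$$q^{-2h}\sum_\xi|\hat{\mathcal A}(\xi)|^4\ge(\gamma/2)^4q^{3h}\ge(\gamma/2)^4|\mathcal A|^3.$$
Also $|\mathcal A|\ge\sqrt\gamma\,q^h$. Lemma 5.2 gives a subspace $H$ with $|H|\le Cq^h$ and $|H\cap\mathcal A|\ge q^h/C$, where $C$ depends only on $\eta$.

Take $q>3C$. Then $\dim H\le h$. The projection of $H$ to the queries has more than $q^{h-1}$ elements, so it is onto. Hence $H$ is the graph of a linear map.

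Each polynomial defining $Z$ vanishes on more than a $3/q$ fraction of $H$. By Schwartz–Zippel, it vanishes on all of $H$. Lemma 5.1 now forces $H=L$. This is impossible, since $H$ meets $\mathcal A$ and $L$ does not. ∎

## 6 From peaks to communities

Throughout this section and the next, the system has at most one solution.

### 6.1 The planted labeling

**Lemma 6.1.** *We have $\mathbb E[J_\varphi a\cdot J_{\varphi'}a']=\langle\varphi,\varphi'\rangle_\pi\,\langle a,a'\rangle$. In particular, the $J_j$ are isometries with orthogonal ranges.*

*If $L\ne\emptyset$, every cloud meets $L$ in exactly one point $\xi^*$. The label $x(\omega)=\chi(\xi^*)$ has law $\pi$, and $J_\varphi\mathbf 1_L=\varphi(x)$.*

*Proof.* Each point lies in the cloud with probability $q^{-h}$, because $v_0$ is uniform. Pairwise independence of the colors gives the first claim.

Let $L$ be the graph of $X$. Since $Q$ vanishes on $L$, we have $v_*\cdot Xv_*=0$. So $v_*\cdot X(v_0+iv_*)=v_*\cdot Xv_0$ for every $i$. The only point of $L$ in the cloud is therefore the one above $v_0+iv_*$ with $i=\kappa(v_*\cdot Xv_0)$. The remaining claims follow because $\chi$ is independent of the cloud. ∎

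When $L=\emptyset$, we let $x$ be the constant labeling of the Erdős–Rényi model.

### 6.2 The remaining directions

Write $\vec\varphi=(\varphi_1,\dots,\varphi_{k-1})$, and let $|\cdot|$ denote Euclidean length.

**Fact 6.2.** *For each $b$ and $\delta>0$ there is $\tau>0$ with the following property. Suppose finitely many vectors $\alpha_i\in\mathbb R^b$ satisfy $|\alpha_i|\le\tau$ and $\|\sum_i\alpha_i\alpha_i^\top-\Sigma\|\le\tau$, where $0\preceq\Sigma\preceq I$. Suppose the $\chi_i\sim\pi$ are $\lceil1/\tau\rceil$-wise independent. Then $\sum_i\alpha_i\otimes\vec\varphi(\chi_i)$ can be coupled with $\mathcal N(0,\Sigma\otimes I)$ at expected distance at most $\delta$.*

*Proof.* Otherwise, take counterexamples with $\tau\to0$ and $\Sigma$ convergent. Each fixed moment eventually equals that of a fully independent sum, whose cumulants of each order above two are $O(\tau)$. The method of moments gives convergence in law to the Gaussian. Bounded second moments upgrade this to convergence in the Wasserstein distance $W_1$, a contradiction. ∎

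**Lemma 6.3.** *Fix $b$ and $\delta>0$, and let $R$ be sufficiently large. Suppose $q\ge R^{2R}$ and $\mathrm{peak}(a)\le R^{-2R-1}\|a\|^2$ for all $a\in V'$. Let $a_1,\dots,a_b\in V'$ be orthonormal, and put $\psi=(J_ja_i)_{i,j}$. Then $\omega$ can be coupled with a standard Gaussian vector $g\in\mathbb R^{b(k-1)}$, independent of $x(\omega)$, so that*
$$\mathbb E\,\big|\,\mathbb E[g\mid\omega]-\psi(\omega)\big|\le\delta.$$

*Proof.* Put $\vec a=(a_1,\dots,a_b)$, so that $\psi=\sum_{\xi\in\mathcal C}\vec a(\xi)\otimes\vec\varphi(\chi(\xi))$. Let $\mathrm{mass}(v)=\sum_s|\vec a(v,s)|^2$, which has mean $b$.

Given the scale $\ell$, call a query *light* if its mass is at most $D/R$, *heavy* if its mass exceeds $DR$, and *medium* otherwise. Split $\psi$ into three sums accordingly. Each has second moment at most $bk$.

**Medium queries.** The intervals $(R^{2\ell},R^{2\ell+2}]$ are disjoint, so each query is medium for at most one scale. The medium sum therefore has second moment at most $bk/R$.

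**Heavy queries.** A cloud uses only the $D$ uniformly distributed queries $v_i=v_0+iv_*$. By Markov's inequality, one of them is heavy with probability at most $b/R$. By Cauchy–Schwarz, the heavy sum has expected length at most $b\sqrt{k/R}$.

**Light queries.** Fix $\ell$. Let $\Sigma_{\mathcal C}$ be the sum of $\vec a(\xi)\vec a(\xi)^\top$ over the points of the cloud above light queries. Its mean $\Sigma_\ell$ satisfies $0\preceq\Sigma_\ell\preceq I$.

Fix a unit vector $y\in\mathbb R^b$. Set $w(v,s)=(y\cdot\vec a(v,s))^2\,\mathbf 1[v\text{ light}]$ and $w(v)=\sum_sw(v,s)$. Then $w(v)\le D/R$, $\mathbb E_vw(v)\le1$, and
$$y^\top\Sigma_{\mathcal C}\,y=\sum_{i=1}^D\sum_sw(v_i,s)\,\mathbf 1[\kappa(v_*\cdot s)=i].$$

Expand the second moment over pairs $(i,s)$ and $(i',s')$.

- If $i\ne i'$, both indicators hold with probability at most $D^{-2}$ over $\kappa$. The queries $v_i$ and $v_{i'}$ are independent, since $D\le q$. These terms total at most $(\mathbb E_vw(v))^2$, which is the squared mean.
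- If $i=i'$, then $v_*$ is independent of $v_i$. Both indicators hold with probability $1/D$ when $s=s'$, and at most $1/(qD)+1/D^2$ otherwise.

Therefore
$$\mathrm{Var}(y^\top\Sigma_{\mathcal C}\,y)\le\mathbb E_v\sum_sw(v,s)^2+\frac2D\,\mathbb E_vw(v)^2\le\frac DR\,\mathrm{peak}(y\cdot\vec a)+\frac2R\le\frac3R.$$
By polarization, $\mathbb E\|\Sigma_{\mathcal C}-\Sigma_\ell\|^2=O_b(1/R)$. Similarly,
$$\mathbb E\sum_{\xi\in\mathcal C\text{ light}}|\vec a(\xi)|^4\le\frac DR\sum_{i=1}^b\mathrm{peak}(a_i)\le\frac bR.\tag{7}$$

**The coupling.** Let $\psi_0$ be the light sum with the term $\xi^*$ removed, if it is present. By (7) and the first two steps, $\mathbb E|\psi-\psi_0|\to0$ as $R\to\infty$, uniformly in all the other data.

Condition on $\ell$, the cloud and $x$. The colors appearing in $\psi_0$ still have law $\pi$ and are $(R-1)$-wise independent. Outside an event whose probability tends to zero with $R$, the last two estimates let us apply Fact 6.2. It couples $\psi_0$ with $g_0\sim\mathcal N(0,\Sigma_\ell\otimes I)$ at expected distance at most $\delta/2$. Add an independent $\mathcal N(0,(I-\Sigma_\ell)\otimes I)$ vector to obtain $g$. Then $\mathbb E[g\mid\omega]=\mathbb E[g_0\mid\omega]$.

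On the exceptional event, draw $g$ independently of $\omega$. By Cauchy–Schwarz, the error contributed by this event tends to zero with $R$. In every case $g$ is conditionally standard Gaussian, so it is independent of $x$. ∎

## 7 Quiet planting

The first lemma is the familiar second-moment bound for a spherical spike [MRZ15, PWBM18].

**Lemma 7.1.** *Let $z$ be a uniformly random unit vector independent of $W$, and let $|t|\le1$. For each test, uniformly in $B$ and $x$,*
$$\mathbb EF_\Phi(W+B+tzz^\top,x)=\mathbb EF_\Phi(W+B,x)+o(1).$$

*Proof.* Suppose $|t|<1$, and let $z'$ be an independent copy of $z$. The likelihood ratio of $W+tzz^\top$ with respect to $W$ has second moment
$$\mathbb E\exp\big(nt^2(z\cdot z')^2/2\big)\le(1-t^2)^{-1/2}.$$
The inequality holds because the even moments of $\sqrt n\,z\cdot z'$ are at most those of a standard Gaussian. Since $F_\Phi(W+B,x)$ has variance $O(1/n)$, Cauchy–Schwarz proves the claim.

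For $|t|=1$, use (1) to replace $t$ by $(1-\varepsilon)t$ at cost $O(\varepsilon)$, and then let $\varepsilon\to0$. ∎

**Theorem 7.2.** *Suppose $\theta\le1$, and suppose the conclusion of Lemma 6.3 holds with some $\delta\le1$ for all $b\le k^2r$. Then every $r$-test satisfies*
$$|\mathbb EF_\Phi(W+K/n,x)-F_\Phi^*|\le3k^2r^3\delta+o(1).$$
*Here $F^*_\Phi$ refers to the block model if $L\ne\emptyset$, and to the Erdős–Rényi model otherwise.*

*Proof.* Drop $\Phi$ and $x$ from the notation, and put $Y=W+K/n$. Let $\mathcal K'=\sum_j\theta_jJ_jP_{V'}J_j^*$, and let $K'$ be the corresponding $n\times n$ matrix. By Lemma 6.1 we may take $x^*=x$, and then
$$Y=Y^*+K'/n.$$
The same lemma shows that $\|\mathcal K'\|\le1$ and that $\mathcal K'$ annihilates every function of $x$.

The *profile* of a coloring $\sigma$ is $f=(f_\alpha)$, where $f_\alpha(\omega)$ is the fraction of vertices of type $\omega$ that lie in cell $\alpha$. The matrix $K'/n$ contributes $\langle f_\alpha,\mathcal K'f_\beta\rangle$ to the $(\alpha,\beta)$ statistic.

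**Lower bound.** The law of $Y^*$ is invariant under permutations within communities. So we may assume that the types are arranged uniformly at random within each community, independently of $W$.

For any fixed $\sigma$, each $f_\alpha$ then has mean squared distance at most $N/n$ from a function of $x$. Hence $\mathbb E|\langle f_\alpha,\mathcal K'f_\beta\rangle|\le N/n$. Jensen's inequality under the Gibbs measure of $Y^*$ gives $\mathbb EF(Y)\ge\mathbb EF(Y^*)-o(1)$.

**Upper bound: fixing a profile.** Now keep the types fixed. Let $F_f$ be the free energy restricted to colorings with profile $f$. There are at most $(n+1)^{rN}=e^{o(n)}$ profiles, and each $F_f(Y)$ is subgaussian with variance proxy $O(1/n)$. So some deterministic profile $f$ satisfies
$$\mathbb EF(Y)\le\mathbb EF_f(Y)+o(1).\tag{8}$$

Let $a_1,\dots,a_b$ be an orthonormal basis for the span of the vectors $P_{V'}J_j^*f_\alpha$. Then $b\le k^2r$. With $\psi$ as in Lemma 6.3, put $c_\alpha=\mathbb E[f_\alpha\psi]$ and $\Theta=I_b\otimes\mathrm{diag}(\theta_j)$. We have $|c_\alpha|\le1$ and
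$$\langle f_\alpha,\mathcal K'f_\beta\rangle=c_\alpha^\top\Theta c_\beta.$$

**Upper bound: inserting Gaussian spikes.** For each vertex $u$, draw $g_u$ from the conditional law of $g$ given $\omega=\omega_u$. Make these draws independently of each other and of $W$. Let $\mathbf g$ be the matrix with rows $g_u$.

Fix a coloring with profile $f$, and put $\bar g_\alpha=\mathbf g^\top\mathbf 1_\alpha/n$. Its mean is $\mathbb E[f_\alpha g]$, which is within $\delta$ of $c_\alpha$. Its variance is $O(1/n)$. Therefore
$$\mathbb E\,|\bar g_\alpha^\top\Theta\bar g_\beta-c_\alpha^\top\Theta c_\beta|\le3\delta+o(1).$$
The matrix $\mathbf g\Theta\mathbf g^\top/n$ contributes exactly $\bar g_\alpha^\top\Theta\bar g_\beta$ to the $(\alpha,\beta)$ statistic. Jensen's inequality under the restricted Gibbs measure of $Y$ gives
$$\mathbb EF_f(Y)\le\mathbb EF(Y^*+\mathbf g\Theta\mathbf g^\top/n)+3k^2r^3\delta+o(1).\tag{9}$$

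**Upper bound: removing the spikes.** Because $g$ is independent of $x$, the average law of the $g_u$ within each community is exactly standard Gaussian. The $g_u$ are independent, their dimension is bounded, and their average fourth moment is bounded. So their empirical law in each community converges to that Gaussian in the Wasserstein distance $W_2$, in mean square.

Let $\mathbf g'$ be an independent matrix of the same shape with i.i.d. standard Gaussian entries. Optimal matching within communities gives a row permutation $\Pi$, independent of $W$, with $\mathbb E\|\mathbf g-\Pi\mathbf g'\|_F^2=o(n)$. By (1) and the permutation invariance of $Y^*$, we may replace $\mathbf g$ by $\mathbf g'$ in (9) at cost $o(1)$.

Normalizing the columns of $\mathbf g'/\sqrt n$ costs a further $o(1)$. What remains is a bounded number of independent spherical spikes, each of strength at most $1$. Remove them one at a time with Lemma 7.1. Combining this with (8) and (9) proves the upper bound. ∎

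## 8 Recovery above the threshold

**Theorem 8.1.** *Suppose $\theta>1$, $d\to\infty$ and $d=o(n)$. There are $\rho>0$, $r_0$, and a randomized polynomial-time algorithm with the following property. For every $r\ge r_0$ and every $r$-quasirandom pair $(G,x)$, the algorithm, given $G$, achieves advantage at least $\rho$ with probability $1-o(1)$.*

*Proof.* Choose a sign $\epsilon$ so that $\epsilon\theta_j=\theta$ for some $j$. For a matrix $Y$, put $H=\epsilon Y-2I$ and $\mathrm{val}(y)=y^\top Hy/n$. For a graph, $-H$ is the centered large-degree form of the Bethe Hessian used in [MRW24].

**The Gaussian model.** With high probability $\|W\|=2+o(1)$, and the largest eigenvalue of $\epsilon Y^*$ is $\theta+1/\theta+o(1)$ [BGN11]. Scale a top eigenvector to length $\sqrt n$, with a random sign. Its component in the span of the community indicators has bounded entries. By orthogonal invariance, its other component has a uniformly random direction in the complement. Clipping the entries at a large constant therefore moves the vector by an arbitrarily small multiple of $\sqrt n$.

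It follows that, with high probability, $(Y^*,x^*)$ has three properties, for constants $C,c_0>0$.

1. $|y^\top Hz|\le Cn$ for all $y,z\in[-1,1]^n$.
2. Some $y\in[-1,1]^n$ has $\mathrm{val}(y)\ge3c_0$.
3. Every $y\in[-1,1]^n$ has $\mathrm{val}(y)\le\theta\sum_j\big(y\cdot\varphi_j(x)/n\big)^2+o(1)$.

**Transfer to the input.** By Corollary 3.4, $(G,x)$ is $r$-close to a sample that is in turn $r$-close to such a Gaussian pair. Apply Fact 3.2 twice.

Property 1 need only be checked on pairs of sign vectors, which are 4-colorings. It transfers with $C$ replaced by $C+1$. By property 1, rounding a vector to a grid of $r$ values changes $\mathrm{val}$ by $O(1/r)$. On grid vectors, $\mathrm{val}(y)$ and $y\cdot\varphi_j(x)/n$ are linear functions of the statistics with bounded coefficients. So properties 2 and 3 transfer with error $O(\log r/r)$.

**The algorithm.** Use semidefinite programming to find $X\succeq0$ with $X_{uu}\le1$ and $\langle H,X\rangle\ge c_0n$. Draw $g\sim\mathcal N(0,X)$, clip its entries to $[-B,B]$, and divide by $B$ to obtain $y$.

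The $L^2$ norm of each coordinate's clipping error tends to zero uniformly as $B\to\infty$. By Grothendieck's inequality and property 1, a large enough constant $B$ gives
$$\mathbb E\,\mathrm{val}(y)\ge c_0/(2B^2)=:2c_1.$$
Since $\mathrm{val}$ is bounded, $\mathrm{val}(y)\ge c_1$ with constant probability. Keep the best of $n$ trials.

For large $r$, property 3 gives $|y\cdot\varphi_j(x)|\ge n\sqrt{c_1/(2k\theta)}$ for some $j$. Label each vertex $u$ independently with $1$, with probability $(1+y_u)/2$, and with $2$ otherwise. Since $\varphi_j$ has mean zero under $\pi$, with high probability
$$|y\cdot\varphi_j(x)|/n-o(1)\le2\,\mathrm{adv}(\hat x,x)\sum_c|\varphi_j(c)|.$$
This gives a positive advantage that does not depend on $r$. ∎

## A On the definition of quasirandomness

We check that the class is large enough to contain corrupted samples, and small enough that the communities can still be identified.

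**Proposition A.1.** *With high probability over a sample $(G,x)$, every graph $\tilde G$ obtained by at most $n\sqrt d/(4r^2)$ edge insertions and deletions gives an $r$-quasirandom pair $(\tilde G,x)$.*

*Proof.* One edit changes the statistics of any coloring by at most $2/(n\sqrt d)$ in $\ell_1$. So all the edits together change the free energy of an $r$-test by at most $1/(2r)$. By Corollary 3.4, the sample itself is $2r$-quasirandom with high probability. ∎

For $\sigma\in[k]^n$, consider the Gaussian log-posterior, up to normalization:
$$n\Phi_0=\sum_u\log\pi_{\sigma_u}+\tfrac12\langle Y,S[\sigma]\rangle-\tfrac1{4n}\|S[\sigma]\|_F^2.$$
This is a Lipschitz function of the statistics, so it defines a test. It does not depend on $x$. Up to $o(1)$, the number $F^*_{\Phi_0}$ is the relative entropy per vertex between the Gaussian block model and pure noise. Its positivity is the usual condensation criterion. The explicit condition below is the large-degree form of the first-moment bound in [BMNN16].

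**Proposition A.2.** *Suppose $\liminf_nF^*_{\Phi_0}>0$. For all large $r$, an exponential-time algorithm achieves constant advantage on every $r$-quasirandom pair with probability $1-o(1)$.*

*The hypothesis holds whenever $\sum_j\theta_j^2>4\sum_c\pi_c\log(1/\pi_c)$. For $k$ symmetric communities, this reads $\theta^2>4\log k/(k-1)$.*

*Proof.* Since $S\pi=0$, the signal $S[x]/n$ contributes at most $C\,\mathrm{adv}(\sigma,x)$ to $\Phi_0$, for some constant $C>0$. Define the test $\Phi_1=\Phi_0-C\,\mathrm{adv}(\sigma,x)$. Averaging over $W$ gives
$$\mathbb E\exp\big(nF_{\Phi_1}(Y^*,x^*)\big)\le\sum_\sigma\prod_u\pi_{\sigma_u}=1,$$
so $F^*_{\Phi_1}\le0$.

Choose $c>0$ with $F^*_{\Phi_0}\ge4c$ for large $n$. For large $r$, Lemma 3.3 shows that every $r$-quasirandom pair has $F_{\Phi_1}-F_{\Phi_0}\le-2c$.

Sample $\sigma$ with probability proportional to $e^{n\Phi_0}$, which requires only $G$. Then $\mathbb E\exp(-nC\,\mathrm{adv}(\sigma,x))\le e^{-2cn}$. By Markov's inequality, $\mathrm{adv}(\sigma,x)\ge c/C$ with probability at least $1-e^{-cn}$.

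Finally, keeping only the term $\sigma=x^*$ in the free energy gives
$$F^*_{\Phi_0}\ge\tfrac14\sum_j\theta_j^2-\sum_c\pi_c\log(1/\pi_c)-o(1).\qquad∎$$
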